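# A characterization of tree conditional independence by selection of samples, and its sharp stability on finite state spaces

Claude

*Autonomous unpublished manuscript*

AMS Subject Classification: 62H22

Keywords: Graphical Markov model; Lattice conditional independence model; Decomposable model; Tree conditional independence model; Selection; Semigraphoid; Stability.

## Abstract

Castelo and Siebes identified the lattice conditional independence (LCI) models that are also decomposable with the tree conditional independence (TCI) models. This paper strengthens that identity between classes of models to a theorem about a single distribution, and makes it quantitative. Let $G$ be a transitive directed acyclic graph, and let selection mean conditioning on one event for each variable. A distribution belongs to the TCI model of a tree lying in $G$ if and only if a sample of $\kappa(G)$ independent observations from it stays in the LCI model of $G$ under every selection. This holds on arbitrary measurable spaces, without positivity or densities. On finite state spaces, if the sample stays within $\varepsilon$ of the LCI model, then the distribution is within $C\varepsilon^{1/\lambda(G)}$ of such a TCI model, where $C$ depends on the state spaces. The integers $\kappa(G)$ and $\lambda(G)$ are explicit path lengths, and neither can be lowered for any $G$ that is not complete.

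## 1 Introduction

A graphical Markov model describes a family of multivariate distributions through conditional independencies that are read from a graph. Different kinds of graph give different classes of models, and much of the structure of the subject lies in how these classes overlap. Lauritzen (1996) is a general reference. Two classes concern us here. Decomposable (DEC) models are the undirected graph models of chordal graphs. Lattice conditional independence (LCI) models, due to Andersson and Perlman (1993), are the models of transitive directed acyclic graphs, or TDAGs (Andersson, Madigan, Perlman, & Triggs, 1997).

Castelo and Siebes (2000, theorem 4.4) identified DEC∩LCI with a class determined by rooted trees, the tree conditional independence (TCI) models. In the Gaussian case this class has since been characterized through homogeneous cones (Letac & Massam, 2007), Cholesky factors (Khare & Rajaratnam, 2012) and transitive group actions (Draisma, Kuhnt, & Zwiernik, 2013). Meek and Sadeghi (2026) show that a mixed graph is equivalent to an undirected one exactly when adding a vertex to a separating set never destroys the separation. All these results concern whole models and exact equalities. They do not tell which members of a non-decomposable LCI model have a tree structure, or nearly have one.

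We answer this by keeping only one feature of decomposable models: their samples remain in the model under *selection*, that is, after conditioning on one event for each variable. Directed models generally lack this feature (Berkson, 1946; Armen & Evans, 2018). To every TDAG $G$ we attach two path lengths $\kappa(G)\le\lambda(G)$, both equal to one when $G$ is moral, and we prove the following.

- On arbitrary measurable spaces, a distribution belongs to the TCI model of a tree lying in $G$ exactly when all selections of a sample of size $\kappa(G)$ belong to the LCI model of $G$ (theorem 4.1). The theorem of Castelo and Siebes is a consequence (theorem 4.2).
- On finite state spaces, an error $\varepsilon$ in this condition puts the distribution within $O(\varepsilon^{1/\lambda(G)})$ of such a TCI model (theorem 5.1). With a single observation the same bound holds for trees whose shape may depend on the values of the ancestors (theorem 5.2).
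- The sample size and the exponent are optimal for every $G$ that is not complete (theorem 5.3).

The closest earlier work on single distributions concerns the splitting of the variables into independent blocks. Geiger and Heckerman (1990) proved, for strictly positive binary and for regular Gaussian distributions, that two variables which are independent given every set of other variables lie in independent blocks. Their route is the transitivity of relevance. Shpilka and Volkovich (2010) detect the corresponding factorization of a multilinear polynomial by the vanishing of a $2\times2$ determinant. We borrow both ideas. They account for the first level of the tree in the exact case. The work here is to obtain one tree that is valid for all values of the conditioning variables, and to find the optimal sample size and exponent.

Section 2 fixes the notation and defines $\kappa$ and $\lambda$. Section 3 recalls the models and introduces selection. Section 4 proves the characterization, and section 5 treats its quantitative form. Section 6 closes with a discussion.

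## 2 Background concepts and notation

Let $V$ be a set of $n\ge2$ vertices, and let $X=(X_v)_{v\in V}$ have distribution $P$ on a product $\mathcal X=\prod_v\mathcal X_v$ of measurable spaces. These spaces are arbitrary until section 5. Singletons are often written without braces.

For disjoint $A,B,S\subseteq V$, the statement $A\perp B\mid S$ says that $X_A$ and $X_B$ are conditionally independent given $X_S$. It is *saturated* if $A\cup B\cup S=V$. This relation is a *semigraphoid* (Dawid, 1979; Pearl, 1988): it is symmetric in $A$ and $B$, it holds when $A$ is empty, and

$$A\perp B\cup D\mid S\iff A\perp D\mid S\ \text{ and }\ A\perp B\mid S\cup D.$$

We call the implication from left to right *weakening*. The converse is *contraction*.

Throughout, $G$ is a TDAG on $V$, and $u<v$ means that $u$ belongs to the set $an(v)$ of proper ancestors of $v$. The words *least*, *minimal* and *incomparable* refer to this partial order. A non-empty set without a least element has two distinct minimal elements. A set is *ancestral* if it contains the ancestors of its members. The graph $G$ is *moral* if no two incomparable vertices have a common descendant.

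A *tree* $T$ has vertex set $V\cup\{\emptyset\}$ and is rooted at the extra vertex $\emptyset$. We write $an_T(v)\subseteq V$ for the proper ancestors of $v$ in $T$, and $T_v$ for the vertex set of the subtree rooted at $v$. The moral TDAG with ancestor sets $an_T(v)$ is denoted $G_T$. The tree $T$ *lies in* $G$ if $an_T(v)\subseteq an(v)$ for every $v$. Trees on subsets of $V$ are defined in the same way.

**Definition 2.1.** *Critical path*

A sequence $v_0,\dots,v_m$ of distinct vertices, with $m\ge1$, is a *critical path* of length $m$ if

- its ends $v_0$ and $v_m$ are incomparable;
- both ends are ancestors of all the interior vertices $v_1,\dots,v_{m-1}$;
- every non-empty segment of consecutive interior vertices has a least element.

Let $\lambda=\lambda(G)$ be the greatest length of a critical path. Let $\kappa=\kappa(G)$ be the greatest length of a critical path whose ends have a common ancestor. Either number is set to one if no such path exists.

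Thus $1\le\kappa\le\lambda\le n-1$, and $\lambda=1$ exactly when $G$ is moral. If $G$ consists of two incomparable vertices followed by a chain of $j$ common descendants, then $\kappa=1$ and $\lambda=j+1$. Adding a common ancestor of the two vertices gives $\kappa=\lambda=j+1$.

**Lemma 2.1.** *A non-empty sequence of distinct vertices without a least element has a segment that is a critical path.*

*Proof.* Take a shortest segment $v_0,\dots,v_m$ without a least element. Let $a$ be the least element of $v_0,\dots,v_{m-1}$, and $b$ that of $v_1,\dots,v_m$. They are incomparable, since otherwise the smaller one would be least in the whole segment. Hence $a$ does not occur in the second list, nor $b$ in the first. So $a=v_0$ and $b=v_m$, and the segment is critical. □

## 3 Graphical Markov models under selection

A model is regarded here as a class of distributions, on all product spaces indexed by $V$.

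**Definition 3.1.** *LCI model*

The model $\mathbf L(G)$ consists of the distributions that satisfy $A\setminus B\perp B\setminus A\mid A\cap B$ for all ancestral sets $A,B$.

Taking the ancestral sets $C\cup u$ and $C\cup v$, with $C=an(u)\cup an(v)$, shows that every member of $\mathbf L(G)$ satisfies

$$u\perp v\mid an(u)\cup an(v)\qquad\text{for all incomparable }u,v. \tag{1}$$

**Theorem 3.1.** *Andersson et al. (1997, theorem 3.1)*

*For a TDAG $G$ and any distribution, membership in $\mathbf L(G)$ is equivalent to each of the following.*

- *The directed local Markov property: given its parents, each vertex is independent of its remaining non-descendants.*
- *The directed global Markov property: $A\perp B\mid S$ whenever $S$ separates $A$ from $B$ in the moralized subgraph on the smallest ancestral set containing $A\cup B\cup S$.*

In particular, on finite spaces a product of Markov kernels $\prod_vk_v(x_v\mid x_{an(v)})$ belongs to $\mathbf L(G)$. We say that it *factorizes over* $G$.

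**Definition 3.2.** *TCI model*

The model $\mathbf T(T)$ of a tree $T$ consists of the distributions that satisfy

$$T_v\perp V\setminus(T_v\cup an_T(v))\mid an_T(v)\qquad\text{for all }v\in V. \tag{2}$$

Castelo and Siebes (2000, definition 4.3) require only that two disjoint subtrees be independent given their common ancestors. Read literally, this is too weak for their theorem. If three leaves hang from the root, two independent fair bits and their sum modulo two satisfy it without being mutually independent. Definition 3.2 gives the intended model, as the next proposition confirms. We return to their definition in corollary 4.1.

**Proposition 3.1.** *The model $\mathbf T(T)$ equals $\mathbf L(G_T)$, and also the DEC model of the skeleton of $G_T$. If $T$ lies in $G$, then $\mathbf T(T)\subseteq\mathbf L(G)$.*

*Proof.* By weakening, (2) implies the directed local property of $G_T$, and hence the directed global one. Moralization adds no edge to $G_T$, so the latter implies the undirected global property of the skeleton, which is chordal. That property implies (2), because $an_T(v)$ separates $T_v$ from the remaining vertices. Finally, if $T$ lies in $G$, every ancestral set of $G$ is ancestral in $G_T$. □

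**Definition 3.3.** *Selection, product and sample*

A *selection* of $P$ is a conditional distribution $P_R=P(\cdot\mid R)$, where $R=\prod_vR_v$ is a measurable rectangle with $P(R)>0$. If $X\sim P$ and $X'\sim Q$ are independent, the *product* $P\times Q$ is the distribution of the vector whose variable at $v$ is $(X_v,X'_v)$. The product $P^k$ of $k$ copies of $P$ is the *sample* of size $k$.

A selection of $P^k$ thus retains a table of $k$ observations when each column passes a test of its own.

**Proposition 3.2.** *Saturated statements are preserved by selection. A conditional independence statement holds for $P\times Q$ if and only if it holds for both $P$ and $Q$.*

*Proof.* Let $A\perp B\mid S$ be saturated and hold for $P$. For bounded $f(X_A)$ and $g(X_B)$, Bayes' formula gives, $P_R$-almost surely,

$$E_{P_R}[fg\mid X_S]=\frac{E[f1_{R_A}\mid X_S]}{E[1_{R_A}\mid X_S]}\cdot\frac{E[g1_{R_B}\mid X_S]}{E[1_{R_B}\mid X_S]}.$$

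This proves the first claim. For the second, use

$$E[f(X)f'(X')\mid X_S,X'_S]=E[f(X)\mid X_S]\,E[f'(X')\mid X'_S].$$

One direction follows by a monotone class argument, and the other by taking $f$ or $f'$ equal to one. □

Every separation in an undirected graph extends to a saturated one with the same separator. Hence all undirected graph models, and in particular DEC and TCI models, are closed under selections and products.

## 4 Selection-stable distributions as members of TCI models

We first introduce a measure of interaction and prove three lemmas about it. A combinatorial argument then produces either a tree or a critical path.

A *test function* at $v$ is a measurable map $\mathcal X_v\to[-1,1]$. Fix $S\subseteq V$. For a family $w=(w_i)_{i\notin S}$ of test functions and $D\subseteq V\setminus S$, put

$$Z_D(w)=E\Big[\prod_{i\in D}w_i(X_i)\,\Big|\,X_S\Big],\qquad Z=Z_{V\setminus S}.$$

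The number

$$\alpha(A,B\mid S)=\sup_wE\,|Z_{A\cup B}(w)-Z_A(w)Z_B(w)|$$

vanishes exactly when $A\perp B\mid S$.

**Definition 4.1.** *Link strength*

Let $f,g$ be test functions at distinct vertices $u,v\notin S$. Write $w^f$ for $w$ with $w_u$ replaced by $f$, and similarly $w^g$ and $w^{f,g}$. Put

$$\Delta_{uv}(w;f,g)=Z(w)Z(w^{f,g})-Z(w^f)Z(w^g).$$

The *link strength* of $u$ and $v$ given $S$ is $\ell_S^P(u,v)=\sup_{w,f,g}E\,|\Delta_{uv}(w;f,g)|$.

The determinant $\Delta_{uv}$ is a conditional form of the Rayleigh difference of a multiaffine polynomial (see Wagner & Wei, 2009). Using test functions that ignore some observations gives

$$\ell_S^{P^j}(u,v)\le\ell_S^{P^k}(u,v)\qquad(j\le k). \tag{3}$$

**Lemma 4.1.** *If $A$, $B$, $\{v\}$ and $S$ are disjoint, then*

$$\alpha(A\cup v,B\mid S)\le28^n\Big(\alpha(A,B\mid S)+\sum_{b\in B}\ell_S^P(v,b)\Big).$$

*Proof.* Suppose first that all $w_i$ take values in $[1/2,1]$, so that $2^{-n}\le Z_D\le1$. For $v,b\notin D$,

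$$\frac{Z_{D\cup b\cup v}}{Z_{D\cup b}}-\frac{Z_{D\cup v}}{Z_D}=\frac{Z_DZ_{D\cup b\cup v}-Z_{D\cup v}Z_{D\cup b}}{Z_DZ_{D\cup b}}.$$

The numerator is $\Delta_{vb}(w';w_v,w_b)$, where $w'$ equals $w$ on $D$ and one elsewhere. Enlarge $D$ from $A$ to $A\cup B$, one vertex at a time. This shows that

$$Y=\frac{Z_{A\cup B\cup v}}{Z_{A\cup B}}-\frac{Z_{A\cup v}}{Z_A}\qquad\text{satisfies}\qquad E|Y|\le4^n\sum_{b\in B}\ell_S^P(v,b).$$

Moreover,

$$Z_{A\cup B\cup v}-Z_{A\cup v}Z_B=Z_{A\cup B}\,Y+\frac{Z_{A\cup v}}{Z_A}\,(Z_{A\cup B}-Z_AZ_B).$$

So the left side has expected absolute value at most $E|Y|+\alpha(A,B\mid S)$.

The left side is linear in each $w_i$ with $i\in A\cup B\cup v$. A general test function equals $4\cdot\frac{3+w_i}{4}-3\cdot1$, a combination of two functions with values in $[1/2,1]$. Expanding costs a factor of at most $7^n$. □

The next lemma is a quantitative form of transitivity.

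**Lemma 4.2.** *There is a constant $K$, depending only on $n$, such that for distinct $v_0,\dots,v_m\notin S$,*

$$\prod_{i=1}^m\ell_S^P(v_{i-1},v_i)\le K\,\ell_S^{P^m}(v_0,v_m).$$

*If $S$ is empty, or $X_S$ is almost surely constant, then $P^m$ may be replaced by $P$.*

*Proof.* Work first with an arbitrary distribution and its link strength $\ell_S$. Let $f,h,g$ be test functions at distinct vertices $a,c,b\notin S$. For real $\xi,\eta$, define

$$\begin{aligned}\Phi(\xi,\eta)={}&\big(\xi Z(w^h)+\eta Z(w)\big)\big(\xi Z(w^{f,g,h})+\eta Z(w^{f,g})\big)\\&-\big(\xi Z(w^{f,h})+\eta Z(w^f)\big)\big(\xi Z(w^{g,h})+\eta Z(w^g)\big).\end{aligned}$$

This is $\Delta_{ab}(w;f,g)$ with $w_c$ replaced by $\xi h+\eta w_c$. As $\Phi$ is a quadratic form, for all $|\xi|,|\eta|\le1$ we have

$$|\Phi(\xi,\eta)|\le2|\Phi(1,0)|+2|\Phi(0,1)|+4|\Phi(\tfrac12,\tfrac12)|.$$

The right side has expectation at most $8\ell_S(a,b)$. Now substitute the random values $\xi=Z(w)$ and $\eta=-Z(w^h)$. The first factor in $\Phi$ vanishes, and the last two become $\Delta_{ac}(w;f,h)$ and $\Delta_{cb}(w;h,g)$. Hence

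$$E\,|\Delta_{ac}(w;f,h)\,\Delta_{cb}(w;h,g)|\le8\ell_S(a,b). \tag{4}$$

Let $(w',h')$ be another choice of $(w,h)$, and put $(w_t,h_t)=(1-t)(w,h)+t(w',h')$. Then $\varphi(t)=\Delta_{ac}(w_t;f,h_t)$ and $\psi(t)=\Delta_{cb}(w_t;h_t,g)$ are random polynomials of degree at most $2n$. All such polynomials satisfy

$$|\varphi(0)\psi(1)|\le K_0\int_0^1|\varphi\psi|\,dt$$

with $K_0$ depending only on $n$. Indeed, the integral is continuous and positive on the compact set of pairs of polynomials with supremum norm one on $[0,1]$. Integrating (4) over $t$ gives

$$E\,|\Delta_{ac}(w;f,h)\,\Delta_{cb}(w';h',g)|\le8K_0\,\ell_S(a,b). \tag{5}$$

If $X_S$ is constant, both factors in (5) are constant, and so $\ell_S(a,c)\ell_S(c,b)\le8K_0\ell_S(a,b)$.

In general, apply (5) to a product $Q\times P$. Let $w,f,h$ depend only on the first component, and $w',h',g$ only on the second. The two factors are then independent, and taking suprema gives

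$$\ell_S^Q(a,c)\,\ell_S^P(c,b)\le8K_0\,\ell_S^{Q\times P}(a,b).$$

Both claims follow by induction on $m$. □

**Lemma 4.3.** *Suppose that every selection of $P$ satisfies (1). If $u,v$ are distinct minimal elements of $V\setminus S$, then $\ell_S^P(u,v)=0$.*

*Proof.* Put $C=an(u)\cup an(v)$, so that $C\subseteq S$. Consider first the case $S=C$.

Let $w_i=1_{R_i}$ for $i\notin C\cup\{u,v\}$, and let $R$ be the rectangle with these sides and no other restriction. Where $P(R\mid X_C)=0$, all four terms of $\Delta_{uv}$ vanish. Elsewhere, (1) for $P_R$ gives

$$Z(w)=P(R\mid X_C)\,E_{P_R}[w_u\mid X_C]\,E_{P_R}[w_v\mid X_C],$$

and likewise for the other three terms. So $\Delta_{uv}=0$ almost surely.

For $i\ne u,v$, the determinant is a quadratic form in $w_i$. If it vanishes at $1_E$, $1_F$ and $1_{E\cup F}$ for all disjoint $E,F$, then it vanishes at every simple function, and by uniform approximation at every test function. Treating the coordinates in turn gives $\ell_C^P(u,v)=0$.

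For general $S$, choose a finite measurable partition of $\mathcal X_i$ for each $i\in S\setminus C$. Let $\mathcal F$ be the σ-field generated by $X_C$ and these partitions. On a cell $D$ of the product partition,

$$E[Y\mid\mathcal F]=E[Y1_D\mid X_C]/P(D\mid X_C)$$

almost surely. Since $1_D$ is a product of test functions, the determinant formed with $E[\cdot\mid\mathcal F]$ vanishes by the first case. The σ-fields $\mathcal F$ form a directed family generating $\sigma(X_S)$. So the four bounded conditional expectations converge in $L^2$ to those given $X_S$, and the claim follows. □

The next three statements concern an arbitrary semigraphoid $\perp$ on $V$. This generality is needed in section 5.

**Definition 4.2.** *Irreducible set*

A non-empty set $W\subseteq V$ is *irreducible* if it has no partition into non-empty sets $A,B$ with $A\perp B\mid V\setminus W$. The *components* of a set $U$ are its maximal irreducible subsets.

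The components form the dependency basis of database theory (Beeri, Fagin, & Howard, 1977), and the tree in lemma 4.5 is the analogue of an elimination tree (Liu, 1990). We include the short proofs.

**Lemma 4.4.** *If $U$ is the disjoint union of $A$ and $A'$, and $A\perp A'\mid V\setminus U$, then every irreducible subset of $U$ lies in $A$ or in $A'$. The components of any set $U$ partition it, and each component $B$ satisfies $B\perp U\setminus B\mid V\setminus U$.*

*Proof.* For $W\subseteq U$, weakening gives $W\cap A\perp W\cap A'\mid V\setminus W$. This proves the first claim.

For the second, use induction on $|U|$. There is nothing to prove if $U$ is empty or irreducible. Otherwise split $U$ into non-empty $A,A'$ as above. Its components are those of $A$ together with those of $A'$. A component $B$ of $A$ satisfies $B\perp A\setminus B\mid(V\setminus U)\cup A'$ by induction, and $B\perp A'\mid V\setminus U$ by weakening. Contraction finishes the proof. □

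**Lemma 4.5.** *Suppose that every irreducible subset of $U$ has a least element. Then there is a tree $T$ on $U$, lying in $G$, whose branches at the root $\emptyset$ are the components of $U$, and such that*

$$T_x\perp U\setminus(T_x\cup an_T(x))\mid(V\setminus U)\cup an_T(x)\qquad\text{for all }x\in U.$$

*Proof.* Use induction on $|U|$. For each component $B$, attach its least element $r$ to the root, and attach to $r$ the branches of the tree obtained for $B\setminus r$. For $x=r$ the statement is lemma 4.4. For $x\in B\setminus r$, induction gives

$$T_x\perp B\setminus(T_x\cup an_T(x))\mid(V\setminus B)\cup an_T(x).$$

Lemma 4.4 and weakening give $T_x\perp U\setminus B\mid(V\setminus U)\cup an_T(x)$. Now apply contraction. □

**Proposition 4.1.** *For each $S\subseteq V$, let $\Gamma_S$ be an undirected graph on $V\setminus S$. Assume the following rule.*

*(E) If $A\perp B\mid S$, and $v\notin A\cup B\cup S$ has no $\Gamma_S$-neighbour in $B$, then $A\cup v\perp B\mid S$.*

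*Then either (2) holds for a tree lying in $G$, or there is an irreducible set $W$ such that $\Gamma_{V\setminus W}$ contains a critical path whose ends are minimal in $W$.*

*Proof.* If every irreducible set has a least element, lemma 4.5 with $U=V$ gives the tree. Otherwise let $W$ be an irreducible set without a least element, of smallest size. Let $u,v$ be distinct minimal elements of $W$, and put $S=V\setminus W$ and $U=W\setminus\{u,v\}$. Lemma 4.5 applies to $U$ and gives a tree $T$.

(a) *To each component $B$ of $U$ we assign a set $N(B)\subseteq\{u,v\}$ with*

$$B\perp\{u,v\}\setminus N(B)\mid S\cup N(B), \tag{6}$$

*in such a way that $N(B)=\{u,v\}$ only if both $u$ and $v$ are ancestors of every vertex of $B$.*

Suppose that $u$ is not an ancestor of every vertex of $B$. The component of $W\setminus v$ containing $u$ has a least element, which must be $u$. So this component does not contain $B$, and as $B$ is irreducible, it is disjoint from $B$. Lemma 4.4 gives $B\perp u\mid S\cup v$, and we take $N(B)=\{v\}$. If instead $v$ is not an ancestor of every vertex of $B$, we take $N(B)=\{u\}$ by the same argument. In the remaining case we take $N(B)=\{u,v\}$.

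(b) List $W$ as $u$, then $v$, then the vertices of $U$ with $T$-ancestors first. Let $I_x$ be the set of vertices listed before $x$. Put $\pi(u)=\emptyset$, $\pi(v)=\{u\}$, and $\pi(x)=N(B)\cup an_T(x)$ for $x$ in a component $B$. Then

$$x\perp I_x\setminus\pi(x)\mid S\cup\pi(x). \tag{7}$$

This is trivial for $u$ and $v$. For $x\in B$, weakening (6) gives $x\perp\{u,v\}\setminus N(B)\mid S\cup\pi(x)$. Weakening the statement of lemma 4.5 gives $x\perp(I_x\cap U)\setminus an_T(x)\mid S\cup\{u,v\}\cup an_T(x)$. Contraction yields (7).

(c) *Let $H$ consist of the edges $xy$ of $\Gamma_S$ with $y\in\pi(x)$. Then $H$ is connected on $W$.*

Suppose that $W$ is partitioned into non-empty sets $A,A'$ with no edge of $H$ between them. We show by induction that $A\cap I\perp A'\cap I\mid S$ for every initial part $I$ of the list. Assume this for $I=I_x$. Say $x\in A$, and write $\pi=\pi(x)$.

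Weakening gives $A\cap\pi\perp A'\cap\pi\mid S$. Since $x$ has no $\Gamma_S$-neighbour in $A'\cap\pi$, rule (E) and weakening give

$$x\perp A'\cap\pi\mid S\cup(A\cap\pi).$$

Contraction with (7) gives $x\perp I\setminus(A\cap\pi)\mid S\cup(A\cap\pi)$, and hence $x\perp A'\cap I\mid S\cup(A\cap I)$. Contraction with the induction hypothesis completes the step. At the end of the list we obtain $A\perp A'\mid S$, which contradicts the irreducibility of $W$.

(d) Take a path in $H$ from $u$ to $v$. If it has one edge, it is critical. Otherwise consecutive interior vertices are comparable in $T$, so the interior lies in one component $B$. The first and last edges force $N(B)=\{u,v\}$. Thus both ends are ancestors of all the interior vertices.

Finally, take a segment of the interior, and a vertex $y$ of it that has no $T$-ancestor in the segment. A vertex that is $T$-comparable to a member of $T_y$ lies in $T_y\cup an_T(y)$. So the segment cannot leave $T_y$, and $y$ is its least element. The path is therefore critical. □

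We can now establish the characterization.

**Theorem 4.1.** *Let $G$ be a TDAG, and let $P$ be a distribution on any product of measurable spaces indexed by $V$. The following are equivalent.*

*(a) $P\in\mathbf T(T)$ for some tree $T$ lying in $G$.*

*(b) For every $k\ge1$, every selection of $P^k$ belongs to $\mathbf L(G)$.*

*(c) Every selection of $P^{\kappa(G)}$ belongs to $\mathbf L(G)$.*

*(d) Every selection of $P^{\kappa(G)}$ satisfies the pairwise statements (1).*

*Proof.* Propositions 3.1 and 3.2 give (a)⇒(b), and (b)⇒(c)⇒(d) is clear. Assume (d). By lemma 4.3 and (3),

$$\ell_S^{P^m}(u,v)=0\quad\text{if }m\le\kappa\text{ and }u,v\text{ are distinct minimal elements of }V\setminus S. \tag{8}$$

Write $u\sim v$ if $u=v$ or $\ell_\emptyset^P(u,v)>0$. By lemma 4.2 this is an equivalence relation. Let $B$ be one of its classes. Adding the vertices of $B$ one at a time in lemma 4.1 gives $B\perp V\setminus B\mid\emptyset$.

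Consequently, for $u,v\in B$, the determinant $\Delta_{uv}$ with $S=\emptyset$ is $(E\prod_{i\notin B}w_i)^2$ times the determinant with $S=V\setminus B$. If $u,v$ were distinct minimal elements of $B$, then (8) would give $\ell_\emptyset^P(u,v)=0$, contrary to $u\sim v$. So every class has a least element.

Let $\Gamma_S$ join $u$ and $v$ when $\ell_S^P(u,v)>0$. By lemma 4.1, rule (E) holds for conditional independence under $P$. If (a) fails, proposition 4.1 gives an irreducible set $W$ and a critical path $v_0,\dots,v_m$ in $\Gamma_{V\setminus W}$ whose ends are minimal in $W$.

By lemma 4.4, $W$ lies in one class of $\sim$. The least element of that class is a common ancestor of $v_0$ and $v_m$, so $m\le\kappa$. But lemma 4.2 gives $\ell_{V\setminus W}^{P^m}(v_0,v_m)>0$, which contradicts (8). □

For a whole class of distributions, one tree serves all its members.

**Theorem 4.2.** *Let $\mathbf M$ be a class of distributions indexed by $V$ that is closed under selections and products. If $\mathbf M\subseteq\mathbf L(G)$, there is a tree $T$ lying in $G$ with*

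$$\mathbf M\subseteq\mathbf T(T)\subseteq\mathbf L(G).$$

*In particular, the TCI models are exactly the LCI models that are closed under selection, and they are exactly the models in DEC∩LCI.*

*Proof.* Suppose that for each of the finitely many trees $T$ lying in $G$, some $P_T\in\mathbf M$ is outside $\mathbf T(T)$. By proposition 3.2, the product of all the $P_T$ is in none of these models. Yet all selections of its samples belong to $\mathbf M\subseteq\mathbf L(G)$, which contradicts theorem 4.1. The second inclusion is proposition 3.1.

If $\mathbf L(G)$ is closed under selection, as it is when it is a DEC model, take $\mathbf M=\mathbf L(G)$ to obtain $\mathbf L(G)=\mathbf T(T)$. The converse statements are propositions 3.1 and 3.2. □

The class $\mathbf M$ may be defined by any list of saturated statements. For instance, it may be any intersection of TCI models on $V$. Theorem 4.1 also shows what must be added to the original tree Markov property.

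**Corollary 4.1.** *A distribution belongs to $\mathbf T(T)$ if and only if, in each of its selections, any two disjoint subtrees of $T$ are independent given their common ancestors.*

*Proof.* Necessity follows from propositions 3.1 and 3.2. Conversely, let $u,v$ be incomparable in $T$. Apply the hypothesis to the two subtrees that contain $u$ and $v$ and hang from their last common ancestor, which may be the root. Weakening gives (1) for $G_T$. Since $\kappa(G_T)=1$, theorem 4.1 gives membership in $\mathbf L(G_T)=\mathbf T(T)$. □

## 5 Quantitative stability on finite state spaces

From now on $\mathcal X$ is finite. We write $\|\cdot\|$ for the sum of absolute values of the coordinates, and $d$ for the corresponding distance to the members of a class on the same space. The notation $a\lesssim b$ means $a\le Cb$, with $C$ depending only on $V$ and the sizes of the spaces $\mathcal X_v$.

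**Definition 5.1.** *Selection defect*

The *selection defect* of $P$ is

$$\sigma(P)=\max_R\,P(R)\,d(P_R,\mathbf L(G)),$$

where $R$ ranges over the rectangles of positive probability.

If all selections are within $\varepsilon$ of $\mathbf L(G)$, then $\sigma(P)\le\varepsilon$. Also,

$$\sigma(P)\le2\|P-Q\|\quad\text{if all selections of }Q\text{ belong to }\mathbf L(G). \tag{9}$$

Indeed, if $Q(R)>0$, then $P(R)\|P_R-Q_R\|\le\|1_R(P-Q)\|+|P(R)-Q(R)|$. If $Q(R)=0$, then $P(R)\le\|P-Q\|$, and all distances are at most two.

For a distribution $\mu$ on $\mathcal X_W$, with $W\subseteq V$, let $e(\mu)$ be the largest link strength $\ell_S^\mu(u,v)$ such that $S\subseteq W$ and $u,v$ are distinct minimal elements of $W\setminus S$. Put $e(\mu)=0$ if there are none. Regard $\mu(\cdot\mid x_D)$ as a distribution on $\mathcal X_{W\setminus D}$. Restricting the expectation in definition 4.1 to the event $X_D=x_D$ gives

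$$e(\mu(\cdot\mid x_D))\le e(\mu)/\mu(x_D). \tag{10}$$

**Lemma 5.1.** $e(P)\lesssim\sigma(P)$.

*Proof.* Let $u,v$ be distinct minimal elements of $V\setminus S$, and put $C=an(u)\cup an(v)\subseteq S$. Fix $x_S$ with $p=P(x_S)>0$, and let $\chi$ be the indicator of $X_C=x_C$. On probability distributions $\nu$, the function

$$F(\nu)=E_\nu[\chi w_uw_v]\,E_\nu[\chi fg]-E_\nu[\chi fw_v]\,E_\nu[\chi w_ug]$$

has Lipschitz constant at most four. By (1) it vanishes on $\mathbf L(G)$.

Let $w_i=1_{R_i}$ for $i\notin S\cup\{u,v\}$, and let $R$ impose these restrictions together with $X_S=x_S$. At $x_S$, the determinant $\Delta_{uv}$ is zero if $P(R)=0$, and equals $(P(R)/p)^2F(P_R)$ otherwise. As $P(R)\le p$, we obtain $p\,|\Delta_{uv}|\le4\sigma(P)$.

The coefficients of a quadratic form on $\mathbb R^{\mathcal X_i}$ are fixed linear combinations of its values at indicator functions. Applying this to each $w_i$ gives $p\,|\Delta_{uv}|\lesssim\sigma(P)$ for all test functions. Now sum over $x_S$. □

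**Lemma 5.2.** *Let $\mu$ be a distribution on $\mathcal X_W$, and let $o$ be a point of largest probability. For $U\subseteq W$, write $\mu^U=\mu(\cdot\mid o_{W\setminus U})$. Then $W$ has a partition into blocks $B$, each with a least element, such that*

$$\Big\|\mu-\bigotimes_B\mu^B\Big\|\lesssim e(\mu)^{1/\lambda}.$$

*Proof.* Note that $\mu(o)\ge1/|\mathcal X|$. For $x\in\mathcal X_W$ and $D\subseteq W$, put

$$m_x(D)=\mu(x_D,o_{W\setminus D})/\mu(o)\in[0,1].$$

Define numbers $c_x(D)$, for non-empty $D$, by the moment–cumulant relation (Speed, 1983)

$$m_x(D)=\sum_{\Pi}\ \prod_{E\in\Pi}c_x(E), \tag{11}$$

where $\Pi$ ranges over the partitions of $D$. Then $|c_x(D)|\lesssim1$. We claim that

$$|c_x(D)|\lesssim\ell_\emptyset^{\mu^U}(u,v)\qquad\text{for distinct }u,v\in D\subseteq U. \tag{12}$$

To see this, let $M(z)=\sum_{E\subseteq U}m_x(E)z^E$, where $z^E=\prod_{i\in E}z_i$. By (11), $c_x(D)$ is the coefficient of $z^D$ in the power series $\log M$. Hence it is the coefficient of $z^{D\setminus\{u,v\}}$ in

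$$\partial_u\partial_v\log M=N/M^2,\qquad N=M\,\partial_u\partial_vM-\partial_uM\,\partial_vM.$$

For $z\in[-1,0]^U$, the functions $w_i=1_{o_i}+z_i1_{x_i}$ are test functions. Under $\mu^U$, with $S=\emptyset$, they satisfy $Z(w)=\rho M(z)$, where $\rho=\mu^U(o_U)\ge1/|\mathcal X|$. Therefore $\Delta_{uv}(w;1_{x_u},1_{x_v})=\rho^2N(z)$.

So $N$ is a polynomial of bounded degree whose absolute value on a fixed cube is $\lesssim\ell_\emptyset^{\mu^U}(u,v)$, and its coefficients obey the same bound. Since $M(0)=1$, the coefficients of $M^{-2}$ up to degree $n$ are bounded. This proves (12).

By (10) we also have

$$\ell_\emptyset^{\mu^U}(u,v)\le|\mathcal X|\,e(\mu)\qquad\text{for distinct minimal elements }u,v\text{ of }U. \tag{13}$$

Put $\theta=C_0\,e(\mu)^{1/\lambda}$, where $C_0\ge1$ is a sufficiently large constant. If $\theta>1$, the partition into singletons will do. So assume $\theta\le1$, which gives

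$$\theta^m\ge C_0\,e(\mu)\qquad(1\le m\le\lambda). \tag{14}$$

Call $D$ *strong* if $|c_x(D)|>\theta$ for some $x$. Every strong set has a least element, since otherwise (12) and (13) with $U=D$ would contradict (14). Let $H$ be the graph on $W$ that joins the least element of each strong set to its other elements.

Suppose that $H$ contains a critical path $v_0,\dots,v_m$. Let $U$ consist of the vertices $y\in W$ with $y\ge v_0$ or $y\ge v_m$. The two ends are minimal in $U$. Each edge of the path belongs to a strong set whose least element is on the path, so that strong set is contained in $U$. By (12), the case $S=\emptyset$ of lemma 4.2, and (13),

$$\theta^m<K_1\prod_{i=1}^m\ell_\emptyset^{\mu^U}(v_{i-1},v_i)\le K_2\,e(\mu),$$

where $K_1,K_2$ do not depend on $C_0$. This contradicts (14) once $C_0\ge K_2$.

It follows that every connected component of $H$ has a least element. Otherwise a path between two of its minimal elements would contain a critical path, by lemma 2.1. We take these connected components as the blocks.

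Every strong set lies in a block. So a partition of $W$ that does not refine the blocks has a part that is not strong, and (11) gives

$$\Big|m_x(W)-\prod_Bm_x(B)\Big|\lesssim\theta.$$

Multiplying by $\mu(o)$, we get $\|\mu-\gamma\bigotimes_B\mu^B\|\lesssim\theta$ for some number $\gamma$. Comparing total masses gives $|\gamma-1|\lesssim\theta$, and the lemma follows. □

### 5.1 How far from a tree

Let $\mathcal T(G)$ be the union of the models $\mathbf T(T)$ over the trees lying in $G$.

**Theorem 5.1.** *For every TDAG $G$ and every distribution $P$ on a finite space $\mathcal X$,*

$$\frac{1}{2\kappa}\,\sigma(P^\kappa)\ \le\ d(P,\mathcal T(G))\ \lesssim\ \sigma(P^\kappa)^{1/\lambda}.$$

*Proof.* The first inequality follows from (9), theorem 4.1 and $\|P^\kappa-Q^\kappa\|\le\kappa\|P-Q\|$.

For the second, define

$$\beta(A,B\mid S)=E\,\big\|P(X_A\in\cdot\mid X_B,X_S)-P(X_A\in\cdot\mid X_S)\big\|.$$

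This is symmetric in $A$ and $B$, and $\alpha\le\beta\le|\mathcal X|\alpha$. Convexity and the triangle inequality give

$$\begin{aligned}\beta(A,D\mid S)&\le\beta(A,B\cup D\mid S),\\ \beta(A,B\mid S\cup D)&\le2\beta(A,B\cup D\mid S),\\ \beta(A,B\cup D\mid S)&\le\beta(A,D\mid S)+\beta(A,B\mid S\cup D).\end{aligned}\tag{15}$$

Suppose that no constant works. Then there are distributions $P_j$ with $\tau_j=d(P_j,\mathcal T(G))>0$ and $\sigma(P_j^\kappa)=o(\tau_j^\lambda)$. By (3) and lemma 5.1,

$$e(P_j)\le e(P_j^\kappa)=o(\tau_j^\lambda). \tag{16}$$

Pass to a subsequence along which lemma 5.2 gives the same partition for all $P_j$, and along which every ratio $\ell_S^{P_j}(u,v)/\tau_j$ converges in $[0,\infty]$. Let $\Gamma_S$ join $u$ and $v$ when this limit is positive.

Declare $A\perp B\mid S$ to mean that $\beta(A,B\mid S)$, computed under $P_j$, is $o(\tau_j)$. By (15) this relation is a semigraphoid, and by lemma 4.1 it obeys rule (E). By lemma 5.2 and (16), $P_j$ is within $o(\tau_j)$ of a distribution with independent blocks. So each block $B$ satisfies $B\perp V\setminus B\mid\emptyset$, and every irreducible set lies in a block.

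We now exclude both alternatives of proposition 4.1. In the second alternative, the critical path lies in a block. Its ends therefore have a common ancestor, and its length $m$ is at most $\kappa$. Lemma 4.2 and (3) give

$$\liminf_j\,e(P_j^\kappa)/\tau_j^m>0.$$

Since $m\le\lambda$ and $\tau_j\le2$, this contradicts (16).

In the first alternative, the semigraphoid satisfies (2) for a tree $T$ lying in $G$. Put

$$Q_j(x)=\prod_vP_j(x_v\mid x_{an_T(v)}),$$

choosing the kernels arbitrarily on null events. Then $Q_j\in\mathbf T(T)$. List $V$ with $T$-ancestors first, and let $I_v$ be the set of predecessors of $v$. Replace the factors $P_j(x_v\mid x_{I_v})$ of $P_j$ by those of $Q_j$, from the last to the first. This gives

$$\|P_j-Q_j\|\le\sum_v\beta(v,I_v\setminus an_T(v)\mid an_T(v))=o(\tau_j),$$

which contradicts the definition of $\tau_j$. □

### 5.2 A representation for a single observation

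When $\kappa>1$, one observation does not force a fixed tree. It does force a tree whose shape beyond a vertex may depend on the values taken so far. Such structures are familiar from context-specific independence (Boutilier, Friedman, Goldszmidt, & Koller, 1996) and from AND/OR search (Dechter & Mateescu, 2007).

**Definition 5.2.** *Branching distribution*

The distribution on the empty set of variables is *branching*. A distribution on $\mathcal X_W$ is *branching* if $W$ has a partition into mutually independent blocks such that each block $B$ has a least element $r$, and the distribution of $X_{B\setminus r}$ given $X_r=x_r$ is branching for every $x_r$ of positive probability. Let $\mathcal B(G)$ be the set of branching distributions on $\mathcal X$.

Three facts follow by induction on $|W|$.

- Branching distributions form a compact set, namely a finite union of continuous images of compact sets.
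- They are closed under selection, which acts separately on the blocks and on the conditional distributions.
- They factorize over the subgraph of $G$ on $W$, because $r$ is an ancestor of every other vertex of its block.

**Theorem 5.2.** *For every TDAG $G$ and every distribution $P$ on a finite space $\mathcal X$,*

$$\tfrac12\,\sigma(P)\ \le\ d(P,\mathcal B(G))\ \lesssim\ \sigma(P)^{1/\lambda}.$$

*In particular, all selections of $P$ belong to $\mathbf L(G)$ if and only if $P$ is branching.*

*Proof.* The first inequality follows from (9) and the facts above. By lemma 5.1, it remains to show that every $\mu$ on $\mathcal X_W$ is at distance $\lesssim e(\mu)^{1/\lambda}$ from a branching distribution. We use induction on $|W|$.

By lemma 5.2, it suffices to approximate each $\mu^B$. By (10), $e(\mu^B)\le|\mathcal X|e(\mu)$. Let $r$ be the least element of $B$, and let $p$ be its marginal distribution under $\mu^B$. Replace each conditional distribution given $x_r$ by a nearest branching one. By induction and (10), the total change is

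$$\lesssim\sum_{x_r:\,p(x_r)>0}p(x_r)\Big(\frac{e(\mu^B)}{p(x_r)}\Big)^{1/\lambda}\lesssim e(\mu)^{1/\lambda}.$$

The last assertion of the theorem follows by compactness. □

### 5.3 Optimality of the sample size and of the exponent

Both examples below use one observation. If every segment of a sequence of vertices has a least element, then any Markov chain along that sequence is branching. Indeed, conditioning on the least vertex leaves two independent, shorter chains.

**Theorem 5.3.** *Let $G$ be a TDAG that is not complete.*

*(a) There is a distribution $P\notin\mathcal T(G)$, on a finite space, such that all selections of $P^k$ belong to $\mathbf L(G)$ whenever $1\le k<\kappa$.*

*(b) On any finite space with all $|\mathcal X_v|\ge2$, there are distributions $P_t$, $0<t\le1/2$, such that*

$$d(P_t,\mathcal T(G))\ge d(P_t,\mathcal B(G))\gtrsim t,\qquad\sigma(P_t^k)=O(t^\lambda)\ \text{ for every fixed }k.$$

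*Hence the exponent $1/\lambda$ in theorems 5.1 and 5.2 cannot be increased, even with a larger fixed sample.*

*Proof.* (a) If $\kappa=1$, any $P\notin\mathbf L(G)$ will do. Otherwise take a critical path $v_0,\dots,v_\kappa$ whose ends have a common ancestor $r$. Let $X_r$ be uniform on $\{1,\dots,\kappa\}$. Given $X_r=i$, let the variables on the path be fair bits, independent except that $X_{v_{i-1}}=X_{v_i}$. Let all other variables be constant.

In a sample of size $k<\kappa$, some value $i$ is missing from the column of $r$. Given that column, the path splits between $v_{i-1}$ and $v_i$ into two independent Markov chains. Every proper segment of a critical path has a least element, so both chains are branching. Hence $P^k$ is branching, and its selections belong to $\mathbf L(G)$.

Let $S$ be the complement of the path. Consecutive variables on the path are dependent given $X_S$, so $\ell_S^P(v_{i-1},v_i)>0$ for all $i$. Lemma 4.2 gives $\ell_S^{P^\kappa}(v_0,v_\kappa)>0$. By lemma 4.3 and theorem 4.1, $P\notin\mathcal T(G)$.

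(b) Take a critical path $v_0,\dots,v_\lambda$, and let $S$ be its complement. Under $P_t$, let $X_S$ equal a constant $s$. Let the variables on the path take two values, labelled $\pm1$, with probabilities

$$2^{-\lambda-1}\prod_{i=1}^\lambda(1+t\,x_{v_{i-1}}x_{v_i}).$$

A selection $\mu$ of $P_t^k$ is a Markov chain along the path. Its transition probabilities have the form

$$\frac{\psi(y,y')\gamma_i(y')}{\sum_z\psi(y,z)\gamma_i(z)},\qquad\psi(y,y')=\prod_{l=1}^k(1+ty_ly'_l),\quad\gamma_i\ge0.$$

So any two rows of a transition matrix differ by $O(t)$, uniformly in the selection. Half the largest distance between two rows is submultiplicative under matrix products (Dobrushin, 1956). The joint distribution of the two ends is therefore within $O(t^\lambda)$ of the product of its marginals.

Replace it by that product, and keep the conditional distribution of the interior given the ends. This conditional distribution is a Markov chain, hence branching, and both ends are ancestors of the interior. The new distribution thus factorizes over $G$, and it is within $O(t^\lambda)$ of $\mu$. So $\sigma(P_t^k)=O(t^\lambda)$.

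For the lower bound, let $Q\in\mathcal B(G)$. We may assume $Q(X_S=s)>0$, since otherwise $\|Q-P_t\|=2$. The selection $Q'=Q(\cdot\mid X_S=s)$ is branching, and $\|Q'-P_t\|\le2\|Q-P_t\|$. By lemma 4.3, $\ell_S^{Q'}(v_0,v_\lambda)=0$.

As $X_S$ is constant under $Q'$, lemma 4.2 shows that some consecutive pair on the path has link strength zero. That pair is independent under $Q'$. Under $P_t$, the indicators of their values $+1$ have covariance $t/4$. Hence $\|Q-P_t\|\gtrsim t$. Finally, $\mathcal T(G)\subseteq\mathcal B(G)$ on $\mathcal X$, by theorems 4.1 and 5.2. □

## 6 Discussion

The identity between TCI and DEC∩LCI has been obtained here from a property of individual distributions. Inside any LCI model, the distributions whose samples withstand selection are exactly those that are Markov for a tree lying in the graph. Critical paths determine the sample size required and, on finite state spaces, the exact exponent of stability. When every variable has at least two values, that exponent equals one precisely for moral TDAGs. Among LCI models, the TCI models are thus also the ones for which the stability bound is linear.

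The transitivity of $G$ cannot be dropped. Consider the graph with arrows $1\to2$, $1\to3$, $2\to4$ and $3\to4$. Let $X_1,X_3$ be independent fair bits, let $X_2=X_1$, and let $X_4=X_1+X_3$ modulo two. Every selection of every sample has $X_1=X_2$, and so satisfies the directed local Markov property. A moral subgraph must omit an arrow into $4$, and the distribution is Markov for no such subgraph.

The constants in section 5 depend on the state spaces, and the proof of theorem 5.1 gives no explicit value. Their growth, and a quantitative theorem for infinite state spaces, are left open.
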